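# Alpha Tests in Long Panels: Oracle Discoveries with False Discovery Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Testing fund alphas against non-tradable or latent factors requires risk premia estimated from the cross-section. Giglio, Liao and Xiu control the false discovery rate of $N$ such tests, based on $T$ periods, when $T\log N=o(N)$. We show that their false discovery rate can tend to one outside this range, and we develop a procedure that remains valid there. The alphas are i.i.d. from any distribution with bounded variance. The procedure asymptotically controls the false discovery proportion. With probability approaching one, it also selects every fund chosen by an oracle that knows all factors and risk premia, whenever the oracle makes a growing number of discoveries. With observable factors no upper bound on $T$ is needed. With latent factors we need $T\log N=o(N^2)$, and we prove that no procedure can relax this condition.

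Key words: Alpha Testing, False Discovery Rate, Latent Factors, Risk Premia, Oracle Property, Long Panels

## 1 Introduction

An investor who searches a database for skilled managers runs one test per fund, and wants assurance that most of the selected funds were not merely lucky. The Benjamini and Hochberg (1995) procedure (B-H) gives this assurance by bounding the false discovery rate (FDR), provided that the test statistics are correctly centered. When some factors are non-tradable or omitted, the centering depends on risk premia estimated from the same funds.

Giglio, Liao and Xiu (2018, hereafter GLX) address this problem by combining principal components, two-pass regressions and B-H. Their main result, Theorem 2, shows that the FDR is asymptotically controlled and that all alphas of larger order than $\sqrt{\log N/T}$ are detected. It assumes that the number of such alphas diverges and that
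$$T\log N=o(N).$$
This is a demanding condition. Even in their application, with about 3,100 funds and 270 months, $T\log N/N$ is about 0.7.

Three obstacles stand in the way of removing it. First, the alphas are the residuals of the cross-sectional regression, so the estimated premia carry an error of order $N^{-1/2}$ however long the sample. B-H reacts to errors as small as $(T\log N)^{-1/2}$, and we show that the FDR of the GLX procedure can then tend to one. Second, no better point estimator removes this error in general, since least squares already has the best rate when alphas are normal. Third, an approximate factor model determines latent betas only up to errors of order $1/N$.

Our procedure starts from the observation that precise risk premia matter only when many alphas lie close to zero, and that such a cluster itself reveals the premia. We collect all premia under which the best-performing funds have approximately average betas, at every performance cutoff. We then evaluate each fund at the premium in this set that is most favorable to it. If the set is narrow, the test statistics are accurate. If it is wide, we prove that few null funds are close enough to the threshold to matter.

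Our main theorem improves on that of GLX in three ways.

1. **Sample sizes.** The condition $T\log N=o(N)$ disappears when the factors are observable. With latent factors it becomes $T\log N=o(N^2)$.
2. **Power.** The selected set contains every fund chosen by an oracle that observes all factors as tradable returns, including funds with weak alphas. The condition $T\log N=o(N^2)$ is necessary for this conclusion, logarithm included.
3. **Signals.** It suffices that the oracle makes a growing number of discoveries. A version that never reports very short lists controls the FDR with no condition on the signals.

The extension uses that the alphas share a common distribution, whereas least squares needs only a common mean. We show that a common mean is not enough when $T\log N/N\to\infty$.

Our paper belongs to the literature on false discoveries in finance that includes Barras et al. (2010) and Harvey et al. (2016). The published version of GLX (Giglio et al., 2021) also treats missing data and a wild bootstrap, again for many tests relative to the sample size. Yang and Du (2023) allow serial dependence but assume $\|\alpha\|^2T\log N=o(N)$. Zhao et al. (2026) allow $N$ and $T$ to be comparable, but their alpha is the intercept on observed factors, so no premia are estimated.

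In statistics, Wang et al. (2017) and Fan et al. (2019) adjust for latent factors using sparsity or negative controls. Gerard and Stephens (2020) fit the confounding jointly with a unimodal distribution of effects. Harada (2026) proves FDR control with dense effects, assuming known loadings, Gaussian errors, a positive fraction of exact nulls and well-separated signals. We need no sparsity, exact nulls, separation or shape restriction. The comparison with an oracle B-H procedure follows Roquain and Verzelen (2022), who study an unknown null distribution.

Several ingredients have earlier sources. Estimating slopes from the independence of residuals and regressors goes back to Manski (1983). Adaptation to an unknown error distribution is studied by Bickel (1982) and, recently, Compton and Schramm (2026). Our balance condition is a smoothed quantile regression score (Koenker and Bassett, 1978), and Chernozhukov et al. (2009) invert such scores into confidence sets. Berger and Boos (1994) use the least favorable point of a confidence set, where we use the most favorable one.

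Section 2 describes the procedure and Section 3 concludes. Appendix A states the theorems and Appendix B proves them.

## 2 Methodology

We keep the GLX estimators of betas and standard errors, and change how risk premia are estimated and used.

### 2.1 Model Setup

The $N\times1$ vector of excess returns satisfies
$$r_t=\alpha+\beta\lambda+\beta v_t+u_t,\qquad v_t=f_t-\mathbb Ef_t,\qquad t\le T.$$
There are $K=K_o+K_l\ge1$ factors, of which $K_o$ are observed and $K_l$ are latent. Both numbers are fixed and known, and no factor needs to be tradable. We test $\mathbb H_0^i:\alpha_i\le0$ for all $i\le N$. For a selected set $\mathcal S$,
$$\mathrm{FDP}=\frac{\#\{i\in\mathcal S:\alpha_i\le0\}}{\max(|\mathcal S|,1)},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$
The level $\tau\in(0,1)$ is fixed. We write $\Psi=1-\Phi$ for the standard normal tail and $\ell=\log N$.

### 2.2 The Oracle Benchmark

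**Algorithm 1** (Alpha-screening B-H, from GLX). The inputs are statistics $t_1,\dots,t_N$ and a cutoff $a\in(0,\infty]$.

S1. Keep the funds with $t_i>-a$, and let $n$ be their number.

S2. Find the largest $k\ge1$ such that at least $k$ kept funds have $\Psi(t_i)\le\tau k/n$, and select these funds. Select none if there is no such $k$.

GLX take $a=\sqrt{\log\log N}$, and $a=\infty$ gives ordinary B-H.

The oracle observes $\lambda+v_t$ for all $K$ factors. It regresses each fund's return on these and a constant, obtaining the intercept $\widetilde\alpha_i$ and its White standard error $\widetilde\sigma_i/\sqrt T$. It then applies Algorithm 1 to $\widetilde t_i=\sqrt T\widetilde\alpha_i/\widetilde\sigma_i$. We denote its selection by $\widetilde{\mathcal S}$.

### 2.3 Issues with Two-Pass Alpha Tests

**Algorithm 2** (Betas and standard errors, from GLX).

S1. Regress returns on a constant and the observed factors. Let $\widehat\beta_o$ be the slopes and $Y=(Y_1,\dots,Y_T)$ the residuals. Let $\widehat\beta_l/\sqrt N$ contain the leading $K_l$ orthonormal eigenvectors of $YY'$, and put $\widehat\beta=(\widehat\beta_o,\widehat\beta_l)$.

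S2. Regress average returns $\bar r_i$ on a constant and $\widehat\beta_i$. Let $\widehat\lambda$ be the slope.

S3. Stack $f_{o,t}-\bar f_o$ and $\widehat\beta_l'Y_t/N$ into $\widehat v_t$, let $\widehat\Sigma_f=T^{-1}\sum_t\widehat v_t\widehat v_t'$, and set
$$\widehat u_{it}=r_{it}-\bar r_i-\widehat\beta_i'\widehat v_t,\qquad \widehat m_t=1-\widehat v_t'\widehat\Sigma_f^{-1}\widehat\lambda,\qquad \widehat\sigma_i^2=\frac1T\sum_t\widehat u_{it}^2\widehat m_t^2 .$$

For a candidate premium $g\in\mathbb R^K$, define
$$e_i(g)=\sqrt T(\bar r_i-\widehat\beta_i'g),\qquad t_i(g)=e_i(g)/\widehat\sigma_i .$$
GLX apply Algorithm 1 to $t_i(\widehat\lambda)$. The error in $\widehat\lambda$ shifts these statistics by order $\sqrt{T/N}$. At a threshold of order $\sqrt\ell$, such a shift changes the logarithm of a null rejection probability by order $\sqrt{T\ell/N}$. Proposition 1 shows that this can destroy FDR control. We therefore use $\widehat\lambda$ only inside the standard errors.

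### 2.4 Estimating Risk Premia from the Tails

At the correct premium, the funds whose alphas exceed any given cutoff have average betas. This need not hold for estimated alphas, because volatility may be related to beta. We correct for volatility by smoothing the less volatile funds more:
$$\widehat h_i^2=2\max_j\widehat\sigma_j^2-\widehat\sigma_i^2,\qquad \pi_i(x,g)=\Psi\Big(\frac{x-e_i(g)}{\widehat h_i}\Big).$$
Sampling noise and smoothing then add up to the same variance for every fund.

Let $\bar{\widehat\beta}$ and $\widehat S_\beta$ be the cross-sectional mean and covariance matrix (with divisor $N$) of the $\widehat\beta_i$. Put $\widehat b_i=\widehat S_\beta^{-1/2}(\widehat\beta_i-\bar{\widehat\beta})$. For a tolerance $\eta>0$, let $\eta_k=\eta+k^{-1/4}$ and
$$\mathcal C_k=\Big\{g:\ \Big\|\sum_i\widehat b_i\pi_i(x,g)\Big\|\le\eta_k\Big(\sum_i\pi_i(x,g)+k\Big)\ \text{ for all }x\in\mathbb R\Big\}.\tag{1}$$
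The index $k$ is a candidate number of discoveries. Imbalances that are small relative to $k$ are tolerated.

### 2.5 Constructing the Selection Rule

**Algorithm 3** (Tail-balanced B-H). The inputs are $\eta$, $a$ and a minimum list length $k_0\in\{1,\dots,N\}$.

S1. For $k_0\le k\le N$, compute
$$\widehat N_k=\max\Big\{k,\ \min_{g\in\mathcal C_k}\#\{i:t_i(g)>-a/2\}\Big\},\qquad z_k=\Psi^{-1}(\tau k/\widehat N_k).$$

S2. Let $\mathcal S_k=\{i:\ t_i(g)\ge z_k-\eta/\sqrt\ell\ \text{ for some }g\in\mathcal C_k\}$. If $\mathcal C_k$ is empty, so is $\mathcal S_k$.

S3. Let $\widehat k$ be the largest $k$ with $|\mathcal S_k|\ge k$, and select $\widehat{\mathcal S}=\mathcal S_{\widehat k}$. Select none if there is no such $k$.

Under the moment bound that GLX assume, our theory covers the choice
$$k_0=1,\qquad a=\sqrt{\log\log N},\qquad \eta=\Big(\frac1\ell+1\{K_l>0\}\frac{\sqrt{T\ell}}N\Big)^{1/4},\tag{2}$$
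which involves no unknown quantity.

## 3 Conclusion

When alphas share a common distribution, the condition $T\log N=o(N)$ is a limitation of least squares rather than of the testing problem. Unknown risk premia cost no discoveries, however long the panel. Latent factors cost none exactly when $T\log N=o(N^2)$.

Our results are asymptotic. The tolerance in (2) shrinks slowly, the search over $g$ is a nonconvex problem in $K$ dimensions, and we have not studied finite-sample performance. Like Theorem 2 of GLX, our theory assumes a balanced panel, serial independence and pervasive factors.

# Appendix

## A Asymptotic Theory

Limits are taken as $N\to\infty$ with $T=T_N$, and all parameters and distributions may change with $N$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. Positive constants $c,C$ do not depend on $N$, and "w.p.a.1" means with probability approaching one. Let
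$$\Sigma_f=\mathrm{Cov}(f_t),\quad m_t=1-v_t'\Sigma_f^{-1}\lambda,\quad\sigma_i^2=\mathbb Eu_{it}^2m_t^2,\quad w_t=\beta'u_t/\sqrt N .$$

### A.1 Technical Assumptions

**Assumption 1.** *$\beta$ and $\lambda$ are deterministic, and $\max_i\|\beta_i\|+\|\lambda\|\le C$. The eigenvalues of $S_\beta=N^{-1}\sum_i(\beta_i-\bar\beta)(\beta_i-\bar\beta)'$ are at least $c$.*

**Assumption 2.**

*(i) $(f_t,u_t)$ are i.i.d. over $t$, with $\mathbb E(u_t|f_t)=0$.*

*(ii) The $\alpha_i$ are i.i.d., independent of $\{f_t,u_t\}$, and $\mathrm{Var}(\alpha_i)\le C$.*

*(iii) $\max_i\sum_j|\mathbb E(u_{it}u_{jt}|f_t)|\le C$ almost surely.*

**Assumption 3.**

*(i) $\mathbb E\|v_t\|^4+\mathbb E\|w_t\|^4+\max_i\mathbb Eu_{it}^4\le C$, $\|\Sigma_f^{-1}\|\le C$ and $\min_i\sigma_i\ge c$.*

*(ii) $\mathbb E\max_{i,t}u_{it}^4(1+\|v_t\|)^4\le B^4$ for a sequence $B\ge1$ with $B^2\ell^5=o(T)$.*

These conditions on $(f_t,u_t)$ follow from Assumptions 2 and 3 of GLX, who require eighth moments and $B^2\log^7(NT)=O(T^L)$ with $L<1$. We state explicitly the bounds on $\beta_i$, $\lambda$ and $\mathrm{Var}(\alpha_i)$ that their proofs use. GLX list only independence of the alphas, but some homogeneity is needed to distinguish $\alpha$ from $\beta\lambda$. Theorem 3(iii) explains why we impose a common distribution.

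The next condition is Assumption 4 of GLX. We use it only where stated.

**Assumption 4.** *For some $L_{NT}\to\infty$, the size of $\mathcal H=\{i:\alpha_i\ge L_{NT}\sqrt{\ell/T}\}$ diverges in probability.*

Our condition on the sample sizes is
$$K_l=0\qquad\text{or}\qquad T\log N=o(N^2).\tag{A.1}$$
Under Assumption 3 and (A.1), the quantities
$$\epsilon_0=\frac{B\ell^{5/2}}{\sqrt T}+\frac{\ell}{N^{1/4}},\qquad \epsilon=\epsilon_0+1\{K_l>0\}\frac{\sqrt{T\ell}}{N}$$
tend to zero. The tuning parameters are deterministic and satisfy
$$a\to\infty\ \ (\text{or }a=\infty),\qquad\eta\to0,\qquad\epsilon=o(\eta^3).\tag{A.2}$$
If $B^2\ell^7=O(T)$, as in GLX, the choice (2) gives $\epsilon=O(\eta^4)$ and hence (A.2).

### A.2 Main Theoretical Results

Proposition 2 provides an invertible matrix $H$ such that $\widehat\beta$ estimates $\beta H$. The target of $\mathcal C_k$ is $g^*=H^{-1}(\lambda+\bar v)$, a rotation of the ex-post premium of Shanken (1992). Define
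$$s^2=2\max_i\sigma_i^2,\qquad\mu(x)=N\,\mathbb E\Psi(x-\sqrt T\alpha_1/s),\qquad\Lambda_k(x)=\mu(x)+k .$$
Thus $\mu$ is a smoothed tail count of the alphas. The first theorem bounds the width of $\mathcal C_k$ by the scale on which $\Lambda_k$ is nearly flat.

**Theorem 1.** *Suppose Assumptions 1–3, (A.1) and (A.2) hold. There are constants $C_1,C_2$ such that, for any integers $k_N\to\infty$, statements (i) and (ii) hold w.p.a.1 simultaneously for $k_N\le k\le N$.*

*(i) $g^*\in\mathcal C_k$.*

*(ii) $\max_i|t_i(g)-t_i(g^*)|\le C_2\omega_k$ for every $g\in\mathcal C_k$, where*
$$\omega_k=\sup\{\omega\ge0:\ \Lambda_k(x-\omega)\le e^{C_1\eta_k}\Lambda_k(x)\text{ for all }x\}.$$

*(iii) If the distribution of $\alpha_1$ has an atom of mass at least $c$, then for any estimator $\widehat g\in\mathcal C_N$ and each $i$,*
$$\sqrt T(\bar r_i-\widehat\beta_i'\widehat g-\alpha_i)/\widehat\sigma_i\xrightarrow{d}\mathcal N(0,1).$$

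In part (iii), the variance term of order $1/N$ in Theorem 1 of GLX is absent. For general distributions $\omega_k$ need not be small, and it may diverge. The main theorem holds regardless.

**Theorem 2.** *Suppose Assumptions 1–3, (A.1) and (A.2) hold. Suppose also that either*

*(a) $k_0\to\infty$, or*

*(b) $k_0=1$ and $|\widetilde{\mathcal S}|\to\infty$ in probability.*

*Then Algorithm 3 satisfies the following.*

*(i) $\mathbb P(\mathrm{FDP}>\tau+\delta)\to0$ for every $\delta>0$. In particular, $\limsup\mathrm{FDR}\le\tau$.*

*(ii) $\mathbb P(|\widetilde{\mathcal S}|\ge k_0\text{ and }\widetilde{\mathcal S}\not\subset\widehat{\mathcal S})\to0$. In case (b), therefore, $\mathbb P(\widetilde{\mathcal S}\subset\widehat{\mathcal S})\to1$.*

*Moreover, if $k_0=1$ and Assumption 4 holds, then (b) holds automatically and*

*(iii) $\mathbb P(\mathcal H\subset\widehat{\mathcal S})\to1$.*

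Parts (i) and (iii) extend the FDR and detection statements of GLX to the whole range (A.1). Part (ii) is stronger than (iii). It also retains the gain from screening, because $\widetilde{\mathcal S}$ contains the unscreened oracle selection once $-a<\Psi^{-1}(\tau)$. In case (a) there is no condition on the signals, so the global null is covered.

### A.3 Necessity of the Conditions

We first show that the GLX procedure cannot simply be given a better proof.

**Proposition 1.** *Suppose $T\log N/N\to\infty$. There is a model with one observed non-tradable factor and $|\alpha_i|\le1$, satisfying Assumptions 1–4, in which Algorithm 1 applied to $t_i(\widehat\lambda)$ has $\mathrm{FDR}\to1$, with or without screening.*

Call a selection rule $\mathcal S$, possibly randomized, *valid* if $\limsup\mathrm{FDR}\le\tau$ along every sequence of models that satisfies Assumptions 1–4 with the given $N,T,K_o,K_l$.

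**Theorem 3.**

*(i) Let $(K_o,K_l)=(0,1)$ and $\liminf T\log N/N^2>0$. There are $\delta>0$ and a model satisfying Assumptions 1–4, with all alphas positive, in which every valid rule has*
$$\liminf\mathbb P\big(|\mathcal S|\le(1-\delta)|\widetilde{\mathcal S}|\big)>0 .$$

*(ii) Let $(K_o,K_l)=(0,1)$ and $T/(N^2\log N)\to\infty$. There is a model satisfying Assumptions 1–4 in which every valid rule has $\limsup\mathbb P(\mathcal H\subset\mathcal S)\le\tau$.*

*(iii) Let $(K_o,K_l)=(1,0)$ and $T\log N/N\to\infty$. There is a model satisfying Assumptions 1–4, except that the alphas are independent with a common mean rather than a common distribution, in which every valid rule has*
$$\liminf\mathbb P\big(|\mathcal S|\le N^{-1/8}|\widetilde{\mathcal S}|\big)\ge1-\tau .$$

Part (i) also applies along subsequences, so (A.1) is exactly the condition for combining FDR control with the oracle property. By part (ii), even the weaker pair of conclusions in GLX cannot be extended beyond (A.1) by more than a factor of order $\log^2N$. We do not determine the exact boundary for that weaker pair.

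## B Technical Proofs

Define
$$\rho=\sqrt{\ell/T},\qquad Z_i=\frac1{\sigma_i\sqrt T}\sum_tu_{it}m_t,\qquad\zeta_i=\frac{\sqrt T\alpha_i}{\sigma_i}+Z_i .$$
Note that $c\le\sigma_i\le C$ and $B\rho\le\epsilon_0/\ell^2$. All $O_P$ bounds are uniform in $i$, $t$ and $x$. Sections B.1 and B.2 use Proposition 2 and Lemma 1, which are proved independently in Section B.3.

We use three standard properties of the normal tail. For $y\ge0$,
$$\begin{gathered}|(\log\Psi)'(x)|\le1+\max(x,0),\qquad \Psi(x+y)\le e^{-y^2/2}\Psi(x)\ \ (x\ge0),\\ \frac{\Psi(x_1+y)}{\Psi(x_0+y)}\le\frac{\Psi(x_1)}{\Psi(x_0)}\ \ (x_1\ge x_0).\end{gathered}\tag{B.1}$$
The last is log-concavity. Zhao et al. (2019) use it to justify screening.

### B.1 Proof of Theorem 1

**Step 1. Tail moments at $g^*$.** Write $\widehat\pi_i(x)=\pi_i(sx,g^*)$. We show that w.p.a.1, for all $x$ and all $k_N\le k\le N$,
$$\Big|\sum_i\widehat\pi_i(x)-\mu(x)\Big|+\Big\|\sum_i\widehat b_i\widehat\pi_i(x)\Big\|+\Big\|\sum_i\widehat b_i\widehat b_i'\widehat\pi_i(x)-\mu(x)I\Big\|\le\tfrac12\eta_k\Lambda_k(x).\tag{B.2}$$

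Let $h_i^2=s^2-\sigma_i^2$, $\pi_i^\circ(x)=\Psi((sx-\sigma_i\zeta_i)/h_i)$ and $b_i=S_\beta^{-1/2}(\beta_i-\bar\beta)$. If $Z_i$ is replaced by an independent standard normal variable, then $\pi_i^\circ(x)$ has mean $\mu(x)/N$ for every $i$. This is where the common distribution of the alphas enters.

The $b_i$ are bounded and deterministic, with $\sum_ib_i=0$ and $\sum_ib_ib_i'=NI$. Apply Lemma 1 to $\pi_i^\circ$, weighted by the rescaled positive and negative parts of the entries of $1$, $b_i$ and $b_ib_i'$. It shows that the left side of (B.2), with $(b_i,\pi^\circ_i)$ in place of $(\widehat b_i,\widehat\pi_i)$, is $o_P(1)\eta_k\Lambda_k(x)$ uniformly.

Next let $y$ and $\widehat y$ be the arguments of $\Psi$ in $\pi_i^\circ(x)$ and $\widehat\pi_i(x)$. Proposition 2 gives $\widehat y=(1+O_P(\epsilon/\ell))y+O_P(\epsilon/\sqrt\ell)$. If $|y|\le3\sqrt\ell$, then (B.1) gives $\Psi(\widehat y)/\Psi(y)=1+O_P(\epsilon)$. Otherwise, w.p.a.1, $\widehat y$ has the sign of $y$ and $|\widehat y|>2\sqrt\ell$. In both cases
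$$|\widehat\pi_i(x)-\pi_i^\circ(x)|\le O_P(\epsilon)\pi_i^\circ(x)+N^{-2}.$$
The matrix $O=(H'S_\beta H)^{-1/2}H'S_\beta^{1/2}$ is orthogonal, and Proposition 2 also gives
$$\widehat b_i=Ob_i+O_P(\epsilon),\qquad\widehat S_\beta^{-1/2}\widehat\beta_i=OS_\beta^{-1/2}\beta_i+O_P(\epsilon).\tag{B.3}$$
Passing to the estimated quantities therefore costs $O_P(\epsilon)\Lambda_k(x)+O_P(1/N)$. Since $\epsilon=o(\eta)$ and $k\eta_k\ge1$, (B.2) follows.

By (B.2), $\sum_i\widehat\pi_i(x)+k\ge\Lambda_k(x)/2$ for large $N$. Hence $g^*$ satisfies (1), which proves (i).

**Step 2. A distant point of $\mathcal C_k$ forces $\Lambda_k$ to be flat.** By (B.3), w.p.a.1 all vectors $\widehat b_i$ and $\widehat S_\beta^{-1/2}\widehat\beta_i$ have norm at most a constant $C_0\ge1$. Work on this event and on (B.2).

Take $g\in\mathcal C_k$ with $g\ne g^*$. Write $\sqrt T\widehat S_\beta^{1/2}(g-g^*)=s\,d\,\theta$ with $d>0$ and $\|\theta\|=1$, and let $y_i=\widehat b_i'\theta$. Then $e_i(g)=e_i(g^*)-sdy_i$ up to a term common to all funds. Since (1) holds at every cutoff, we can absorb this term and a further shift $d\eta_k$ into $x$. Projecting (1) on $-\theta$ gives, for all $x$,
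$$-\sum_i(y_i+\eta_k)\,\widehat\pi_i\big(x+d(y_i+\eta_k)\big)\le\eta_kk .$$
By (B.2), $\sum_i(y_i+\eta_k)\widehat\pi_i(x)\le2\eta_k\Lambda_k(x)$. Adding the two inequalities,
$$\sum_i(y_i+\eta_k)\Big[\widehat\pi_i(x)-\widehat\pi_i\big(x+d(y_i+\eta_k)\big)\Big]\le3\eta_k\Lambda_k(x).\tag{B.4}$$
Every summand is nonnegative, because $\widehat\pi_i$ is decreasing.

Let $c_0=1/(4C_0)$ and $\Delta_i=\widehat\pi_i(x-c_0d)-\widehat\pi_i(x)\ge0$. For large $N$ we have $\eta_k\le c_0$, so each summand with $y_i\le-2c_0$ is at least $c_0\Delta_i$. On $[-C_0,C_0]$,
$$1\{y\le-2c_0\}\ge\frac{p(y)}{2C_0^2},\qquad p(y)=(y+2c_0)(y-C_0)=y^2+(2c_0-C_0)y-\tfrac12 .$$
Thus (B.4) gives $\sum_ip(y_i)\Delta_i\le C\eta_k\Lambda_k(x)$.

Since $p$ is quadratic, (B.2) gives $\sum_ip(y_i)\widehat\pi_i(x')=\mu(x')/2+O(\eta_k\Lambda_k(x'))$ for every $x'$. Using this at $x'=x-c_0d$ and $x'=x$,
$$\Lambda_k(x-c_0d)-\Lambda_k(x)\le C\eta_k\Lambda_k(x-c_0d).$$
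Take $C_1=2C$. For large $N$, it follows that $\Lambda_k(x-c_0d)\le e^{C_1\eta_k}\Lambda_k(x)$ for all $x$, so $c_0d\le\omega_k$. Finally, $|e_i(g)-e_i(g^*)|\le sdC_0$ and $\min_i\widehat\sigma_i\ge c/2$ w.p.a.1. This proves (ii).

For large $N$, $\omega_k$ is finite because $\Lambda_k(-\infty)/\Lambda_k(\infty)=(N+k)/k\ge2$. By continuity, the supremum defining it is attained.

**Step 3. Atoms.** Let $\alpha^0$ be the atom and $x=\sqrt T\alpha^0/s$. Then
$$cN\{\Psi(-\omega_N)-1/2\}\le\mu(x-\omega_N)-\mu(x)\le2N(e^{C_1\eta_N}-1),$$
so $\omega_N\to0$. By (ii) and Proposition 2, the statistic in (iii) equals $Z_i+o_P(1)$. Lemma 2(i) gives $\mathbb E(u_{it}m_t)^4=o(T)$, so Lyapunov's theorem applies to $Z_i$. Q.E.D.

### B.2 Proof of Theorem 2

In case (a), set $k_N=k_0$. In case (b), choose integers $k_N\to\infty$ with $\mathbb P(|\widetilde{\mathcal S}|\ge k_N)\to1$.

**Step 1. A good event.** Define the null count and its Gaussian mean,
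$$V(x)=\#\{i:\alpha_i\le0,\ \zeta_i\ge x\},\qquad\nu(x)=\sum_i\mathbb E\big[1\{\alpha_i\le0\}\Psi(x-\sqrt T\alpha_i/\sigma_i)\big].$$
W.p.a.1 the following hold for all $i$, all $x$ and all $k_N\le k\le N$.

(E1) Inequality (B.2) and Theorem 1(i)–(ii) hold, and $\max(\widehat\sigma_i,\widehat h_i)\le s$.

(E2) $|V(x)-\nu(x)|\le\eta_k(\nu(x)+k)$.

(E3) If one of $t_i(g^*),\widetilde t_i,\zeta_i$ is at least $x$, the other two exceed $x-\frac{\eta}{4\sqrt\ell}\big(1+|x|/\sqrt\ell\big)$.

The last bound in (E1) holds because $\sigma_i$ and $h_i$ are below $s$ by a fixed margin. (E2) is Lemma 1. For (E3), Proposition 2 shows that each of the three statistics equals $1+O_P(\epsilon/\ell)$ times any other, plus $O_P(\epsilon/\sqrt\ell)$.

Steps 2–6 are deterministic on this event, for large $N$. Note that $\Psi^{-1}(\tau)\le z_k\le\Psi^{-1}(\tau/N)\le2\sqrt\ell$.

**Step 2. The oracle property.** Suppose $\widetilde k=|\widetilde{\mathcal S}|\ge k_N$, and let $\widetilde N=\#\{i:\widetilde t_i>-a\}$. By (E3), $t_i(g^*)>-a/2$ implies $\widetilde t_i>-a$. For $k\ge\widetilde k$ we have $g^*\in\mathcal C_k$, so $\widehat N_k\le\max(k,\widetilde N)$ and $k/\widehat N_k\ge\widetilde k/\widetilde N$.

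Each $i\in\widetilde{\mathcal S}$ therefore has $\widetilde t_i\ge z_k$, and (E3) gives $t_i(g^*)\ge z_k-\eta/\sqrt\ell$. Hence $\widetilde{\mathcal S}\subset\mathcal S_k$ for every $k\ge\widetilde k$. It follows that $\widehat k\ge\widetilde k$ and $\widetilde{\mathcal S}\subset\widehat{\mathcal S}$, which proves (ii).

**Step 3. Reduction of (i).** In both cases (a) and (b), w.p.a.1 either nothing is selected or $\widehat k\ge k_N$. So fix $k\ge k_N$ with $\mathcal R=|\mathcal S_k|\ge k$, and write
$$z=z_k,\quad\bar z=\max(z,1),\quad\omega=\omega_k,\quad\Lambda=\Lambda_k,\quad W=2C_2\omega+2\eta/\sqrt\ell .$$
If $i\in\mathcal S_k$, then $t_i(g^*)\ge z-\eta/\sqrt\ell-C_2\omega$, and (E3) gives $\zeta_i\ge z-W$. By (E2), the number $\mathcal F$ of false discoveries in $\mathcal S_k$ satisfies
$$\mathcal F\le(1+\eta_k)\,\nu(z-W)+\eta_k\mathcal R.\tag{B.5}$$
Fix a large constant $A$. In Steps 4–6, $o(1)$ denotes a deterministic sequence that vanishes for fixed $A$, uniformly in $k\ge k_N$.

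**Step 4. The narrow case $\omega\bar z\le1/A$.** Here $W\bar z\le2C_2/A+o(1)$. A fund with $\zeta_i\ge-A$ has $t_i(g)>-A-1-C_2>-a/2$ for all $g\in\mathcal C_k$. Thus $\widehat N_k\ge\max\{k,V(-A)\}$, and (E2) gives $\nu(-A)\le(1+o(1))\widehat N_k$.

For large $A$ we have $z-W\ge-A$. The third and first parts of (B.1) then give
$$\nu(z-W)\le\nu(-A)\frac{\Psi(z-W)}{\Psi(-A)}\le\nu(-A)\frac{e^{2W\bar z}\,\Psi(z)}{\Psi(-A)} .$$
Since $\Psi(z)=\tau k/\widehat N_k$ and $k\le\mathcal R$,
$$\nu(z-W)\le\Big(\frac{\tau e^{4C_2/A}}{\Psi(-A)}+o(1)\Big)\mathcal R.\tag{B.6}$$

**Step 5. The wide case $\omega\bar z>1/A$: many funds are selected.** Iterating the inequality that defines $\omega$ gives
$$\Lambda(x-y)\le\exp\{C_1\eta_k(1+y/\omega)\}\,\Lambda(x),\qquad y\ge0.\tag{B.7}$$
For $y\le3\bar z$ the exponent is $o(1)\bar z^2$, because $1/\omega<A\bar z$.

A fund outside $\mathcal S_k$ has $t_i(g^*)<\bar z$, so $e_i(g^*)\le s\bar z$. Since $\widehat h_i\le s$, the second part of (B.1) gives $\widehat\pi_i(3\bar z)\le e^{-2\bar z^2}\widehat\pi_i(\bar z)$ for such a fund. Therefore
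$$\sum_i\widehat\pi_i(3\bar z)\le\mathcal R+e^{-2\bar z^2}\sum_i\widehat\pi_i(\bar z).$$
Add $k\le\mathcal R$, then apply (B.2) and (B.7):
$$(1-\eta_k)\Lambda(3\bar z)\le2\mathcal R+(1+\eta_k)e^{-2\bar z^2}\Lambda(\bar z)\le2\mathcal R+(e^{-2}+o(1))\Lambda(3\bar z).$$
Hence
$$\Lambda(3\bar z)\le3\mathcal R.\tag{B.8}$$

**Step 6. The wide case: few selected funds are null.** Let
$$\mu_0(x)=N\,\mathbb E\big[1\{\alpha_1\le0\}\Psi(x-\sqrt T\alpha_1/s)\big].$$
Since $\sigma_i\le s$, we have $\nu\le\mu_0\le\mu$. The difference $\mu-\mu_0$ is nonincreasing. By (B.1), $\mu_0(y)\le e^{-y^2/2}\mu_0(0)$ for $y\ge0$.

Suppose first that $\bar z\le A^2\omega$, and put $x_0=\min(z-W,0)$. Then $\mu_0(3\bar z)\le\mu_0(x_0)/2$, so
$$\nu(z-W)\le\mu_0(x_0)\le2\{\mu_0(x_0)-\mu_0(3\bar z)\}\le2\{\Lambda(x_0)-\Lambda(3\bar z)\}.$$
We have $\omega\ge A^{-2}$ and $|x_0|\le|\Psi^{-1}(\tau)|+W$, so $(3\bar z-x_0)/\omega\le CA^2$. By (B.7) and (B.8), $\nu(z-W)\le o(1)\mathcal R$.

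Suppose instead that $\bar z>A^2\omega$. Then $\bar z^2>A^2\omega\bar z>A$. For large $A$ this gives $z=\bar z$ and $W\le z/2$. By (B.7) and (B.8),
$$\nu(z-W)\le\mu_0(z/2)\le e^{-z^2/8}\Lambda(0)\le e^{-z^2/8+o(1)z^2}\Lambda(3z)\le3e^{-A/9}\mathcal R .$$

Combining these bounds with (B.5) and (B.6), in every case
$$\frac{\mathcal F}{\mathcal R}\le\max\Big\{\frac{\tau e^{4C_2/A}}{\Psi(-A)},\ 3e^{-A/9}\Big\}+o(1).$$
Since $A$ can be arbitrarily large, (i) follows.

**Step 7. Strong alphas.** By Lemma 2(ii), $\max_i|Z_i|=O_P(\sqrt\ell)$. So w.p.a.1 every $i\in\mathcal H$ has $\zeta_i\ge3\sqrt\ell$. Property (E3), which does not involve $k_N$, then gives $\widetilde t_i\ge2\sqrt\ell$ and $\Psi(\widetilde t_i)\le\tau/N$. Thus $\mathcal H\subset\widetilde{\mathcal S}$ w.p.a.1. Assumption 4 now implies (b), and (iii) follows from (ii). Q.E.D.

### B.3 Asymptotic Expansions and Tail Counts

We use three published results.

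**(R1)** (Chernozhukov et al., 2015, Lemma 8.) For independent $X_1,\dots,X_T\in\mathbb R^p$ with $p\ge2$,
$$\mathbb E\max_j\Big|\sum_t(X_{tj}-\mathbb EX_{tj})\Big|\le C\Big(\log p\,\max_j\sum_t\mathbb EX_{tj}^2\Big)^{1/2}+C\log p\,\Big(\mathbb E\max_{t,j}X_{tj}^2\Big)^{1/2}.$$

**(R2)** (Zaitsev, 1987, Theorem 1.1, combined with Strassen's theorem.) Let $S$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $b$. For each $y>0$, $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\mathbb P(\|S-G\|>y)\le Ce^{-cy/b}$, with absolute constants.

**(R3)** (Gebelein, 1941.) If $(\xi_1,\xi_2)$ is standard bivariate normal with correlation $r$, then square-integrable functions satisfy
$$|\mathrm{Cov}(\psi_1(\xi_1),\psi_2(\xi_2))|\le|r|\{\mathrm{Var}\,\psi_1(\xi_1)\,\mathrm{Var}\,\psi_2(\xi_2)\}^{1/2}.$$

**Proposition 2.**

*(i) Under Assumptions 1, 2(i), 2(iii) and 3,*
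$$\sqrt T\widetilde\alpha_i-\sigma_i\zeta_i=O_P(\epsilon_0/\sqrt\ell),\qquad\widetilde\sigma_i-\sigma_i=O_P(\epsilon_0/\ell).$$

*(ii) If Assumption 2(ii) and (A.1) also hold, there is a matrix $H$ with $\|H\|+\|H^{-1}\|=O_P(1)$ such that*
$$\|\widehat\beta-\beta H\|_\infty=O_P(\rho),\qquad e_i(g^*)-\sigma_i\zeta_i=O_P(\epsilon/\sqrt\ell),\qquad\widehat\sigma_i-\sigma_i=O_P(\epsilon_0/\ell).$$

*Proof.* A dot denotes demeaning over time, and $R,F,U$ are the matrices with columns $r_t,f_t,u_t$. Rates for sample averages come from Lemma 2.

**Step 1. The oracle intercept.** Let $S_f=\dot F\dot F'/T=\Sigma_f+O_P(T^{-1/2})$. The oracle slopes satisfy
$$\widetilde\beta_i-\beta_i=S_f^{-1}T^{-1}\sum_t\dot v_tu_{it}=O_P(\rho).$$
With $\widetilde m_t=1-\dot v_t'S_f^{-1}(\lambda+\bar v)$,
$$\widetilde\alpha_i=\bar r_i-\widetilde\beta_i'(\lambda+\bar v)=\alpha_i+\frac1T\sum_tu_{it}\widetilde m_t .$$
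The difference $\widetilde m_t-m_t$ is affine in $v_t$, with coefficients that are $O_P(T^{-1/2})$. Hence $\sqrt T\widetilde\alpha_i-\sigma_i\zeta_i=O_P(\rho)$, which gives the first claim in (i).

**Step 2. Standard errors.** Put $\rho_1=\rho+N^{-1/2}$ and
$$\Gamma_t=1+\|v_t\|+\|w_t\|+N^{-1}\sum_j|u_{jt}|,\qquad|x|_p=\Big(T^{-1}\sum_t|x_t|^p\Big)^{1/p}.$$
Consider any estimates with
$$|u^\sharp_{it}-u_{it}|+|m_t^\sharp-m_t|\le O_P(\rho_1)\Gamma_t.\tag{B.9}$$
Then $|u_{it}^\sharp m_t^\sharp-u_{it}m_t|\le O_P(\rho_1)(\Gamma_t^2+|u_{it}|\Gamma_t)$. Assumption 3 gives $|\Gamma|_4=O_P(1)$ and $\max_i|u_i|_4=O_P(\min(B,N^{1/4}))$. By Hölder's inequality,
$$|u_i^\sharp m^\sharp-u_im|_2=O_P(B\rho+N^{-1/4}).$$
Together with Lemma 2(iii), this gives $|u_i^\sharp m^\sharp|_2-\sigma_i=O_P(\epsilon_0/\ell)$.

The oracle has $\widetilde\sigma_i=|\widetilde u_i\widetilde m|_2$, with $\widetilde u_{it}=u_{it}-\bar u_i-(\widetilde\beta_i-\beta_i)'\dot v_t$. These estimates satisfy (B.9), which completes (i).

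**Step 3. Latent betas.** If $K_l=0$, take $H=I$; then $\widehat\beta=\widetilde\beta$ and $e_i(g^*)=\sqrt T\widetilde\alpha_i$. Now let $K_l>0$, so that eventually $T\le N^2$ and $1/N\le\rho$. We use the eigenvector identity of Bai (2003), centered at the oracle slopes.

We have $\dot R=\widetilde\beta\dot F+\widetilde U$ with $\widetilde U\dot F'=0$. Let
$$J=\dot F_l\dot F_o'(\dot F_o\dot F_o')^{-1},\qquad L=\dot F_l-J\dot F_o,\qquad S_L=LL'/T,$$
omitting the blocks with index $o$ if $K_o=0$. Then $\widehat\beta_o=\widetilde\beta_o+\widetilde\beta_lJ$ and $Y=\widetilde\beta_lL+\widetilde U$. The cross terms vanish, so
$$\frac{YY'}{NT}=\frac{\widetilde\beta_lS_L\widetilde\beta_l'}N+Q,\qquad NQ=\frac{\widetilde U\widetilde U'}T=\frac{UU'}T-\bar u\bar u'-(\widetilde\beta-\beta)S_f(\widetilde\beta-\beta)' .$$
The last two matrices have entries $O_P(\rho^2)$, and $\|\mathbb Eu_tu_t'\|_\infty\le C$. Row $i$ of $UU'\beta/(NT)$ is $N^{-1/2}T^{-1}\sum_tu_{it}w_t'$, which has mean $O(1/N)$. Lemma 2 and $T^{1/4}\le N^{1/2}$ therefore give
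$$\|Q\|_\infty=O_P(B\rho),\qquad\|Q\beta_l\|_\infty=O_P(\rho_2),\qquad\rho_2=\frac1N+\frac\rho{\sqrt N}+B\rho^2 .$$

Let $D$ be the diagonal matrix of the leading $K_l$ eigenvalues of $YY'/(NT)$. Since $Q$ is symmetric, $\|Q\|_\infty=o_P(1)$ bounds its spectral norm. The eigenvalues of $\widetilde\beta_l'\widetilde\beta_l/N$, and of the Schur complement $S_L$ of $S_f$, lie in $[c,C]$ w.p.a.1. By Weyl's inequality, $\|D^{-1}\|=O_P(1)$.

The eigenvector equation reads $\widehat\beta_l=\widetilde\beta_lH_l+E$, where $H_l=S_L\widetilde\beta_l'\widehat\beta_lD^{-1}/N=O_P(1)$ and
$$E=Q\widehat\beta_lD^{-1}=Q\{\beta_lH_l+(\widetilde\beta_l-\beta_l)H_l+E\}D^{-1}.$$
Hence $\|E\|_\infty\le O_P(\rho_2)+o_P(1)\|E\|_\infty$, so $\|E\|_\infty=O_P(\rho_2)$. The normalization $\widehat\beta_l'\widehat\beta_l=NI$ gives $H_l'(\beta_l'\beta_l/N)H_l=I+o_P(1)$, so $\|H_l^{-1}\|=O_P(1)$. Set
$$H=\begin{pmatrix}I&0\\J&H_l\end{pmatrix}.$$
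Then $\|\widehat\beta-\widetilde\beta H\|_\infty=O_P(\rho_2)$ and $e_i(g^*)=\sqrt T\widetilde\alpha_i+O_P(\sqrt T\rho_2)$. Since $\rho_2=O(\rho)$ and $\sqrt{T\ell}\,\rho_2\le\epsilon$, the first two claims in (ii) follow.

**Step 4. Feasible standard errors.** The vector $H^{-1}\dot v_t$ has blocks $\dot v_{o,t}$ and $H_l^{-1}L_t$. Substituting $\widetilde\beta_l=(\widehat\beta_l-E)H_l^{-1}$,
$$\widehat\beta_l'Y_t/N=H_l^{-1}L_t+O_P(\rho_2)\Gamma_t+\widehat\beta_l'\widetilde u_t/N .$$
The last term equals $H_l'\beta_l'u_t/N+O_P(\rho)\Gamma_t=O_P(\rho_1)\Gamma_t$. Thus $\widehat v_t=H^{-1}\dot v_t+O_P(\rho_1)\Gamma_t$, which also holds trivially if $K_l=0$. It follows that
$$\widehat u_{it}-u_{it}=O_P(\rho_1)\Gamma_t,\qquad\widehat\Sigma_f=H^{-1}\Sigma_f(H^{-1})'+O_P(\rho_1).$$
Next, since $\bar r_i-\widehat\beta_i'g^*=\alpha_i+O_P(\rho)$,
$$\widehat\lambda-g^*=\widehat S_\beta^{-1}\frac1N\sum_i(\widehat\beta_i-\bar{\widehat\beta})\{\alpha_i+O_P(\rho)\}.\tag{B.10}$$
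Demeaned returns do not involve $\alpha$, so $\widehat\beta$ is independent of $\alpha$. Given $\widehat\beta$, the part of (B.10) involving $\alpha$ has mean zero and variance $O_P(1/N)$. Hence $\widehat\lambda=H^{-1}\lambda+O_P(\rho_1)$ and $\widehat m_t-m_t=O_P(\rho_1)\Gamma_t$. So (B.9) holds for $(\widehat u,\widehat m)$, and Step 2 applies. Q.E.D.

The next lemma plays the role of the uniform tail approximation in Liu and Shao (2014). It adds an explicit tolerance and covers general monotone counts.

**Lemma 1.** *Suppose Assumptions 1, 2(i), 2(iii) and 3 hold. Suppose the $\alpha_i$ are mutually independent and independent of $\{f_t,u_t\}$. Let $\varphi_i(x,\alpha,z)\in[0,1]$ be deterministic, nonincreasing in $x$ and nondecreasing in $z$. With $\xi$ an independent standard normal variable, put*
$$n(x)=\sum_i\varphi_i(x,\alpha_i,Z_i),\qquad\bar n(x)=\sum_i\mathbb E\varphi_i(x,\alpha_i,\xi).$$
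*Suppose $\bar n$ is continuous and $\bar n(\infty)=0$. If $\eta\to0$, $\epsilon_0=o(\eta^3)$ and $k_N\to\infty$, then*
$$\sup_x\max_{k_N\le k\le N}\frac{|n(x)-\bar n(x)|}{\eta_k(\bar n(x)+k)}=o_P(1).$$

*Proof.* **Step 1. Pairwise coupling.** Choose $A_N\to\infty$ with $A_N\epsilon_0=o(\eta^3)$. Let $B_1=A_NB$ and $M_t=\max_i|u_{it}|(1+\|v_t\|)$. By Markov's inequality, $\max_tM_t\le B_1$ w.p.a.1. We may therefore replace $Z_i$ in $n(x)$ by
$$Z_i^\dagger=\frac1{\sigma_i\sqrt T}\sum_tu_{it}m_t1\{M_t\le B_1\}.$$
Let $r_{ij}=\mathbb EZ_iZ_j$. Conditioning on $f_t$, Assumption 2(iii) gives $\max_i\sum_j|r_{ij}|\le C$. Lemma 2(i) gives
$$|\mathbb EZ_i^\dagger|\le CB_1/\sqrt T,\qquad|\mathrm{Cov}(Z_i^\dagger,Z_j^\dagger)-r_{ij}|\le CB_1^2/T .$$
Apply (R2) with $b=CB_1/\sqrt T$. Then correct the covariance using the spectral-norm bound $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$. This couples each pair $(Z_i^\dagger,Z_j^\dagger)$ with a standard normal pair of correlation $r_{ij}$. With probability at least $1-N^{-2}$, the coordinates differ by at most $d=CB_1\ell/\sqrt T$.

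**Step 2. A second-moment bound.** Fix $x$, and let
$$\psi_i(z)=\mathbb E\varphi_i(x,\alpha_i,z),\qquad p_i=\mathbb E\psi_i(\xi),\qquad p_i^\pm=\mathbb E\psi_i(\xi\pm d).$$
On $(-\infty,3\sqrt\ell]$, the density of $\xi+d$ is at most $e^{3d\sqrt\ell}$ times that of $\xi$. Also $\mathbb P(\xi+d>3\sqrt\ell)\le N^{-2}$. With $\kappa=e^{3d\sqrt\ell}-1=O(A_N\epsilon_0/\ell)$, we obtain
$$p_i^+\le(1+\kappa)p_i+N^{-2},\qquad p_i\le(1+\kappa)p_i^-+N^{-2}.$$
Monotonicity, the coupling and (R3) give $p_i^--N^{-2}\le\mathbb E\psi_i(Z_i^\dagger)\le p_i^++N^{-2}$ and, for $i\ne j$,
$$\mathbb E\psi_i(Z_i^\dagger)\psi_j(Z_j^\dagger)\le p_i^+p_j^++|r_{ij}|(p_i^+p_j^+)^{1/2}+N^{-2}.$$
Sum these bounds, using independence of the alphas. Then $\mathbb En\ge(1-\kappa)\bar n-2/N$ and $\mathbb En^2\le(\sum_ip_i^+)^2+C\sum_ip_i^++2$. Since $\bar n\le N$,
$$\mathbb E\{n(x)-\bar n(x)\}^2\le C\{1+\bar n(x)+\kappa\bar n(x)^2\}.\tag{B.11}$$
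By bounded convergence, this also holds at $x=\pm\infty$.

**Step 3. Uniformity.** Fix $\delta\in(0,1)$ and $m\ge1$. Cover the interval $\{x:\bar n(x)\le2m\}$ by a grid of at most $C/(\delta\eta_m)$ points, with $\bar n$ changing by at most $\delta\eta_mm$ between neighbors. By monotonicity, Chebyshev's inequality and (B.11),
$$\mathbb P\Big(\sup_{\bar n(x)\le2m}|n(x)-\bar n(x)|>2\delta\eta_mm\Big)\le\frac{C(1/m+\kappa)}{\delta^3\eta_m^3}\le\frac C{\delta^3}\Big(m^{-1/4}+\frac\kappa{\eta^3}\Big).$$
Sum over the $O(\ell)$ values $m=2^jk_N\le N$, $j\ge0$. The total is at most $C\delta^{-3}(k_N^{-1/4}+\kappa\ell/\eta^3)\to0$.

Given $x$ and $k$, pick such an $m$ with $m\le\max(\bar n(x),k)<2m$. Because $m\eta_m$ increases and $\eta_m$ decreases in $m$, we have $m\eta_m\le\eta_k(\bar n(x)+k)$. The supremum in the lemma is thus at most $2\delta$ w.p.a.1. Q.E.D.

**Lemma 2.** *Under Assumptions 1, 2(i) and 3:*

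*(i) $\mathbb E[M_t^p1\{M_t>y\}]\le2B^4y^{p-4}/T$ for $y\ge2B$ and $0\le p\le4$. Moreover, $\mathbb E(u_{it}m_t)^4\le CB^2$.*

*(ii) The time averages of $u_{it}$ and $u_{it}v_t$ are $O_P(\rho)$.*

*(iii) The centered time averages of $u_{it}u_{jt}$ and $u_{it}^2m_t^2$ are $O_P(B\rho)$, uniformly in $i,j$. That of $u_{it}w_t$ is $O_P(\rho+BT^{1/4}\rho^2)$.*

*Proof.* The events $\{M_t>2B,\ \max_{t'\ne t}M_{t'}\le2B\}$ are disjoint, and $\mathbb P(\max_tM_t\le2B)\ge15/16$. By independence,
$$B^4\ge\tfrac{15}{16}\,T\,\mathbb E[M_t^41\{M_t>2B\}],$$
which gives the first claim. Splitting at $M_t=2B$ gives $\mathbb E(u_{it}m_t)^4\le CB^2\sigma_i^2+CB^4/T\le CB^2$.

Parts (ii) and (iii) follow from (R1) and $B\rho\to0$. The second moments are bounded by $C$, except that of $u_{it}^2m_t^2$, which is at most $CB^2$. The $L^2$ norms of the maxima are $O(B)$ for $u_{it}$ and $u_{it}v_t$, and $O(B^2)$ for $u_{it}u_{jt}$ and $u_{it}^2m_t^2$. For $u_{it}w_t$ the norm is at most $B(T\mathbb E\|w_t\|^4)^{1/4}$. Q.E.D.

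### B.4 Proofs of Proposition 1 and Theorem 3

All constructions start from one baseline:
$$K=1,\qquad\beta_i=(-1)^i,\qquad\lambda=1,\qquad f_t\sim\mathcal N(0,1),\qquad u_t\sim\mathcal N(0,I_N),$$
with $f_t$ and $u_t$ independent. Here $\sigma_i^2=2$. In every regime below, eventually $T\ge N/\ell$. So Assumption 3 holds with $B=C\log(NT)$, and Assumption 4 holds once a growing number of alphas are at least $1/2$.

We need one counting fact. Fix $q>0$ and $\gamma\in(0,1)$, and let $k=\lceil qN^\gamma\rceil$ and $z=\Psi^{-1}(\tau k/N)$. Then $z\sim\sqrt{(2-2\gamma)\ell}$. Let $\mathcal J=\{i:\alpha_i\in D_i\}$ for deterministic sets $D_i$, with $\mathbb E|\mathcal J|\sim pN$ and $p>0$. If $\kappa_N\to\kappa$, then Lemma 1 with $\eta=\epsilon_0^{1/4}$ and Mills' ratio give
$$\#\{i\in\mathcal J:Z_i\ge z-\kappa_N/\sqrt\ell\}=(1+o_P(1))\,p\,\tau k\,e^{\kappa\sqrt{2-2\gamma}}.\tag{B.12}$$
Since $z>0$ for large $N$, Algorithm 1 selects at least $k$ funds whenever $k$ of its statistics reach $z$.

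*Proof of Proposition 1.* Let the factor be observed. Let $\alpha_i$ equal $1,0,-1$ with probabilities $N^{-1/2}$, $1/2$, $1/2-N^{-1/2}$. Choose $\kappa$ with $\tau e^{\kappa/\sqrt2}=8$, and take $k=\lceil N^{3/4}\rceil$.

Given $\{f_t,u_t\}$, (B.10) is an affine function of the alphas, with coefficients of absolute value $(1+o_P(1))/N$. By the Berry–Esseen theorem, for every fixed $M$,
$$\mathbb P\big(|\widehat\lambda-g^*|\le M/\sqrt{T\ell}\big)\le CM\sqrt{N/(T\ell)}+o(1)\to0 .$$
So w.p.a.1, $t_i(\widehat\lambda)\ge t_i(g^*)+2\kappa/\sqrt\ell$ holds either for all even $i$ or for all odd $i$.

By (B.12) with $p=1/4$, each parity class contains $(2+o_P(1))k$ zero-alpha funds with $Z_i\ge z-\kappa/\sqrt\ell$. By Proposition 2, those in the favored class have $t_i(\widehat\lambda)\ge z$ w.p.a.1. Thus at least $N^{3/4}$ funds are selected, while only $O_P(\sqrt N)$ alphas are positive. Hence $\mathrm{FDP}\to1$ in probability. Q.E.D.

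*Proof of Theorem 3(i).* Let Model 0 be the baseline with a latent factor and $\alpha_i\sim\mathrm{Bernoulli}(N^{-1/2})$. For $0<d\le1/(8N)$, let Model 1 have alphas $\alpha+d1_N$, betas $\beta-d1_N$, and
$$\mathrm{Cov}(u_t)=I_N+d(\beta1_N'+1_N\beta')-d^21_N1_N' .$$
The perturbation of $I_N$ has absolute row sums below $1/2$. So this is a covariance matrix, and Model 1 satisfies Assumptions 1–4 with $\sigma_i^2=2+O(1/N)$. Given the Bernoulli variables, returns in both models are i.i.d. $\mathcal N(\alpha+\beta,I_N+\beta\beta')$. The two models are therefore observationally equivalent.

Take $d=\kappa\sqrt{2/(T\ell)}$, with $\kappa>0$ small enough that $d\le1/(8N)$ eventually. At $q=1/(1-\tau)$ we have $1+\tau qe^\kappa>q$. By continuity, we can fix $q>q'>1/(1-\tau)$ with $1+\tau qe^\kappa>q$.

In Model 1, apply (B.12) with $\gamma=1/2$ to the funds with alpha $d$, and use Proposition 2(i). At least $(\tau qe^\kappa+o_P(1))\sqrt N$ of these funds have $\widetilde t_i\ge z$. So do the $(1+o_P(1))\sqrt N$ funds with alpha $1+d$. Hence $|\widetilde{\mathcal S}|\ge q\sqrt N$ w.p.a.1.

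In Model 0, a selection of more than $q'\sqrt N$ funds has $\mathrm{FDP}\ge1-1/q'-o_P(1)$. Validity forces
$$\limsup\mathbb P(|\mathcal S|>q'\sqrt N)\le\frac\tau{1-1/q'}<1 .$$
The same bound holds in Model 1 by observational equivalence. Take $1-\delta=q'/q$.

*Proof of Theorem 3(ii).* Use the same two models with $d=1/(8N)$. In Model 1, $\mathcal H$ contains all funds for $L_{NT}=d\sqrt{T/\ell}\to\infty$. In Model 0, selecting all funds gives $\mathrm{FDP}=1-o_P(1)$. A valid rule therefore selects all funds with probability at most $\tau+o(1)$, in both models.

*Proof of Theorem 3(iii).* Let Model 0 be the baseline with an observed factor. Let $\alpha_i=1$ with probability $N^{-1/2}$ and $\alpha_i=0$ with probability $1/2-N^{-1/2}$. Otherwise draw $\alpha_i$ from the density $\cos^2(\pi(x+2)/2)$ on $[-3,-1]$. Put $\chi_i=1$ in the first two cases and $\chi_i=-1$ in the third, so that $\mathbb E\chi_i=0$.

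Let $\tau e^{\kappa/\sqrt2}=8$ and $d=\kappa\sqrt{2/(T\ell)}=o(N^{-1/2})$. Model 1 has $\lambda=1-d$ and alphas $\alpha_i+d\beta_i\chi_i$, which are independent with a common mean.

Expected returns in the two models differ by $d\beta_i(\chi_i-1)$. This leaves the atoms in place and shifts the continuous component by $2d$ in absolute value. The square root of that component's density is Lipschitz with compact support, so the squared Hellinger distance per fund is $O(d^2)$. In both models, the data are the same function of expected returns and $\{f_t,u_t\}$. Their total variation distance is thus $O(d\sqrt N)\to0$.

In Model 1, apply (B.12) with $q=1$, $\gamma=3/4$ and $p=1/4$ to the even-indexed funds with alpha $d$. Together with Proposition 2(i), this gives $|\widetilde{\mathcal S}|\ge N^{3/4}$ w.p.a.1. In Model 0 only $O_P(\sqrt N)$ alphas are positive, so a valid rule has $\mathbb P(|\mathcal S|>N^{5/8})\le\tau+o(1)$. This bound carries over to Model 1, which proves the claim. Q.E.D.
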